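\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\rew}{\mathsf{rew}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\supp}{\mathsf{Supp}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\cmax}{c_{\max}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{The Complexity of Optimal and Near-Optimal Scheduling for Hard and Soft Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Optimal and Near-Optimal Scheduling}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of minimising the mean cost of deadline misses when stochastic hard and soft tasks share one preemptive processor. The problem was known to be PP-hard and in EXPTIME. We prove that it is EXPTIME-complete, even if times are written in unary and all tasks are soft and periodic, with at most two computation times each. Approximating the optimal cost to a given additive precision is PSPACE-complete when all numbers are written in unary. Moreover, unless $\mathrm{PSPACE}=\mathrm{AM}$, some efficiently learnable task systems have no near-optimal schedulers of polynomial size. The PSPACE upper bound comes from a positive result: a planning horizon that depends only on the largest deadline, the largest cost and the precision is enough for safe near-optimal scheduling.
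\end{abstract}

\section{Introduction}

In this paper, we ask whether safe and near-optimal schedulers for stochastic task systems can be obtained at a price polynomial in the size of the system. We give a negative answer, and we identify the exact complexity of both the optimal and the near-optimal problem.

The setting is due to Geeraerts, Guha and Raskin~\cite{ggr18}. Finitely many independent tasks release jobs forever on a single preemptive processor. Every task has a relative deadline, a distribution of computation times and a distribution of inter-arrival times. The scheduler discovers the computation time of a job only by running it. It must meet every deadline of the \emph{hard} tasks, and it pays a cost for each missed deadline of a \emph{soft} task. Its aim is to minimise the long-run average cost.

A task system induces a Markov decision process (MDP) of exponential size. This places the problem in EXPTIME, while the lower bound proved in~\cite{ggr18} is PP-hardness. To our knowledge, this gap has remained open. Busatto-Gaston, Chakraborty, Guha, P\'erez and Raskin~\cite{bcgpr21} showed that, for a large class of systems that includes all systems without hard tasks, the distributions can be learnt safely and efficiently in the probably approximately correct (PAC) sense. They found that the obstacle to scaling is the next step, from the learnt model to a good scheduler. For that step they use Monte Carlo tree search (MCTS), which they compare with deep $Q$-learning. Neither comes with a guarantee on the mean cost.

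There were reasons to hope for an efficient method with such a guarantee. The MDP is far from arbitrary: there are no precedence constraints, the scheduler has no influence on arrivals, and every job disappears at its deadline. We show that such systems can nevertheless carry out general computations.

\paragraph{Contributions.}
First, we prove that optimal scheduling is EXPTIME-complete (Thm.~\ref{thm:exp}). The lower bound holds for periodic soft tasks that start together, have deadlines equal to their periods, and have at most two computation times each. It holds with all times in unary. Hence, without any complexity assumption, no exact algorithm is polynomial in the input length and the largest time parameter.

Second, we prove that near-optimal scheduling is PSPACE-complete when all numbers, including the precision, are in unary (Thms.~\ref{thm:pspace-hard} and~\ref{thm:pspace}). For the upper bound, we show that planning in blocks of $h$ ticks loses at most $2\Dmax\cmax/h$ in mean cost, where $\Dmax$ is the largest deadline and $\cmax$ the largest cost (Thm.~\ref{thm:horizon}). This bound holds in the presence of hard tasks. It does not depend on the number of tasks or on the probabilities.

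Third, we show that the difficulty lies in the schedulers themselves, and not only in their values. Unless $\mathrm{PSPACE}=\mathrm{AM}$, near-optimal schedulers cannot always be implemented by circuits of polynomial size, however long one takes to design the circuits (Thm.~\ref{thm:circuits}). This covers neural networks of polynomial size and precision, as well as MCTS with polynomial memory and time per tick. It holds without hard tasks, that is, inside the class shown in~\cite{bcgpr21} to be efficiently learnable.

\paragraph{Related works.}
Earlier lower bounds at this level use richer models or large numbers. Papadimitriou~\cite{pap85} proved PSPACE-hardness of a stochastic scheduling problem with a form of precedence constraints. Papadimitriou and Tsitsiklis~\cite{pt99} proved EXPTIME-completeness for queueing networks with routing, and PSPACE-hardness for restless bandits. Dean, Goemans and Vondr\'ak~\cite{dgv08} proved PSPACE-hardness for variants of stochastic knapsack, and Fotakis et al.~\cite{pinwheel} for pinwheel scheduling, both with numbers in binary. For the expected total completion time of independent jobs on parallel machines, \#P-hardness was obtained only recently~\cite{mpuz26,hwang26}. Feasibility of hard sporadic tasks on one processor is strongly coNP-complete~\cite{ey15}. The horizon bounds of Kearns, Mansour and Ng~\cite{kmn02} rely on discounting, which is absent here.

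Our reduction starts from the interactive proofs of Shamir~\cite{shamir92} and of Fortnow and Lund~\cite{fl93}. It borrows three classical ideas. Filling time slots exactly is the pattern of reductions from \textsc{3-Partition}~\cite{gj79}. Pricing jobs so that every tick earns one unit resembles Weber's fair-charge argument for the Gittins index~\cite{weber92}. Lemma~\ref{lem:unique} uses the standard proof that the moment curve is neighbourly~\cite{gale63}. What we add is a way to use partly served jobs as a memory that the scheduler cannot profitably falsify.

\section{Preliminaries}

\paragraph{Scheduling problem.}
We follow~\cite{bcgpr21}. A \emph{task system} $\Upsilon=((\tau_i)_{1\le i\le n},F,H)$ has a set $F$ of soft tasks and a set $H$ of hard tasks. A task $\tau_i=\langle\C_i,D_i,\A_i\rangle$ consists of a deadline $D_i$ and two finitely supported rational distributions on the positive integers, with $\max\supp(\C_i)\le D_i\le\min\supp(\A_i)$. A soft task also has a rational cost $c_i\ge0$. We put $\Dmax=\max_i D_i$ and $\cmax=\max_{i\in F}c_i$. A task is \emph{periodic} if $\A_i$ is concentrated on one value, its \emph{period}.

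Every task releases a job at time $0$. The delays between releases of $\tau_i$ follow $\A_i$, the computation times of its jobs follow $\C_i$, and all these variables are independent. A job released at time $t$ can be served in its \emph{window}, the ticks $t,\dots,t+D_i-1$. Its \emph{service} is the number of ticks it has received. It \emph{completes} when its service reaches its computation time, and it is \emph{pending} until it completes or its window ends. In the latter case it misses its deadline.

A \emph{scheduler} observes releases and completions. In each tick, it serves one pending job or idles. It is \emph{safe} if no hard job can miss its deadline. We only consider systems that have a safe scheduler.

\paragraph{States.}
A \emph{state} consists of the vector $\xi$ of \emph{ages}, where $\xi_i$ is the time since the last release of $\tau_i$, and of the set of pending jobs with their services. A state is \emph{safe} if some scheduler is safe from it. The safe states and the actions that preserve safety form a finite MDP. From a safe state, it is safe to serve the hard jobs by earliest deadline first (EDF), because EDF meets all deadlines of every feasible set of jobs~\cite{dertouzos74}.

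\paragraph{Mean cost and reward.}
Let $\val(\Upsilon)$ be the least expected long-run cost per tick of a safe scheduler.\footnote{The MDP of~\cite{bcgpr21} has two edges per tick and charges a miss at the next release. This affects the value only through a fixed normalising factor.} A safe scheduler is \emph{$\beta$-optimal} if its expected mean cost is at most $\val(\Upsilon)+\beta$. We use standard facts on finite MDPs~\cite{puterman94}. The value is the limit of the optimal expected averages over $T$ ticks, and neither memory nor randomisation improves it. The expected mean cost of a finite-memory scheduler is the limit of its expected averages.

It is convenient to count the cost that is saved. The \emph{reward} $R_T$ is the sum of the costs of the soft jobs completed in the first $T$ ticks. By the elementary renewal theorem,
\begin{equation}\label{eq:val}
\val(\Upsilon)=\kappa(\Upsilon)-\rew(\Upsilon),
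\end{equation}
where $\kappa(\Upsilon)=\sum_{i\in F}c_i/\E[\A_i]$ and $\rew(\Upsilon)=\lim_{T}\frac1T\max\E[R_T]$, with the maximum taken over safe schedulers.

\paragraph{Decision problems.}
The \emph{optimal scheduling problem} asks, given $\Upsilon$ and a rational $\lambda$, whether $\val(\Upsilon)\le\lambda$. In the \emph{near-optimal scheduling problem} we are also given $\beta>0$, and must distinguish $\val(\Upsilon)\le\lambda$ from $\val(\Upsilon)\ge\lambda+\beta$. An instance is \emph{unary} if all times, and the numerators and denominators of all probabilities, of all costs and of $\beta$, are written in unary.

\paragraph{Queue games.}
A \emph{queue game} $G=(Q,\Sigma,\Delta,q_0,s)$ has disjoint finite sets $Q$ of control states and $\Sigma$ of symbols, an initial control state $q_0$, a length $s\ge1$ written in unary, and a set of \emph{rules}
\[
\Delta\subseteq Q\times(\Sigma\cup\{\bot\})\times\Sigma\times Q\times Q .
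\]
At step $t=0,1,\dots$ the game is in a control state $q_t$ and reads $a_t$, where $a_t=\bot$ if $t<s$ and $a_t=b_{t-s}$ otherwise. The player chooses a rule $(q_t,a_t,b,q^0,q^1)$. This writes $b_t=b$, and a fair coin $j\in\{0,1\}$ selects $q_{t+1}=q^j$. The play ends when no rule applies.

Given an integer $N\ge1$, we always write $Z=4(N+1)$. The pair $(G,N)$ is \emph{long-lived} if some strategy completes $Z$ steps with probability at least $7/8$. It is \emph{short-lived} if every strategy completes at most $N$ steps in expectation.

We rely on the following theorem about public-coin interactive proofs. Consider Turing machines in which each step is chosen either by a player, who sees the whole computation so far, or by a fair coin. \emph{For every language in EXPTIME there is such a machine, using polynomial space and exponential time, whose maximal acceptance probability is at least $2/3$ on words in the language and at most $1/3$ on other words}~\cite{fl93}. \emph{For a language in PSPACE, the time can be taken polynomial}~\cite{shamir92}.

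\begin{lemma}\label{lem:game}
For every language in EXPTIME there is a polynomial-time map $x\mapsto(G,N)$, with $N$ in binary, such that $(G,N)$ is long-lived if $x$ is in the language and short-lived otherwise. For a language in PSPACE, $N$ can be taken polynomial in $|x|$.
\end{lemma}
\begin{proof}
Repeat the above machine sequentially and take the majority. The error decreases exponentially in the number of repetitions, whereas time and space grow polynomially in it. So polynomially many repetitions give a one-tape machine that uses $s$ cells and at most $T$ steps on $x$, and errs on either side with probability at most $1/(8Z)$, where $N=2s(T+1)$.

The game proceeds in passes of $s$ steps. The first pass writes the initial tape. Each later pass copies the tape and performs one step of the machine when it reaches the scanned cell. The control state records the position within the pass, the state and head position of the machine, and whether the step has been performed. If the machine rejects, no rule applies. If it accepts, the next pass writes the initial tape again and a new round begins.

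A round has between $1$ and $s(T+1)$ steps. If $x$ is in the language, the player can make each of the first $Z$ rounds accept with total probability at least $7/8$. Otherwise, the expected number of rounds is at most $2$.\qed
\end{proof}

\section{Computing with Independent Tasks}

We now turn a pair $(G,N)$ into a task system. We first describe the tasks. Then we analyse a scheduler that plays $G$, and show that no scheduler gains by departing from the rules. The following example shows how a job can store information.

\begin{example}
A job needs $1$ tick with probability $1/6$, and $7$ ticks otherwise. Its cost is $6$, which is its mean computation time. The first tick of service earns $1$ in expectation. If the job does not complete, six more ticks earn $6$. So the job offers two \emph{pieces} of work, of lengths $1$ and $6$, and each pays one unit per tick. Abandoning the job between the pieces loses nothing, while abandoning it inside a piece wastes ticks. The second piece is available only if the first one has been executed.\qed
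\end{example}

Time will be divided into slots. After any slot, a hard task may take over the processor until all pending jobs have expired. To avoid the risk of waste, the scheduler must fill every slot exactly with whole pieces. We choose the lengths so that the exact fillings correspond to the rules of $G$, and we pay a very small bonus for each rule applied.

\paragraph{Parameters.}
Let $g=\lceil\log_2(32(Z+s))\rceil$ and $k=6g$. Let $\Pi$ be the set of the first $g$ primes, and put
\[
m=s\cdot\max\Pi,\qquad \Lambda=s\prod_{\pi\in\Pi}\pi\ \ge\ 32(Z+s).
\]
Then $m>s$, and $k$ and $m$ are polynomial in $s$ and $\log N$.

The \emph{clock} of $t\in\mathbb{N}$ is $\overline t=t$ if $t<s$, and $\overline t=s+((t-s)\bmod m)$ otherwise. The numbers $\overline t+u$ and $t+u$ have the same clock. Two distinct numbers with the same clock differ by at least $m$.

\paragraph{Types and reactions.}
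The set of \emph{types} is $P=(Q\cup\Sigma)\times\{0,\dots,s+m-1\}$. A \emph{reaction} $r$ has a set $I_r\subseteq P$ of inputs, a random \emph{outcome} $j\in\{0,1\}$, and a set $O_r^j\subseteq P$ of outputs for each outcome. We use the following reactions, where $\rho$ is a small probability fixed below.
\begin{itemize}
\item The \emph{seed} has no inputs. Its outcome is $1$ with probability $\rho$. Its outputs are $O^0=\emptyset$ and $O^1=\{(q_0,0)\}$.
\item There is a \emph{rule reaction} for each rule $(q,a,b,q^0,q^1)$ and each clock value $i$ such that $a=\bot$ if and only if $i<s$. Its outcome is a fair coin, and
\[
I=\{(q,i),(a,i)\},\qquad O^j=\{(q^j,\overline{i+1}),(b,\overline{i+s})\},
\]
where $(a,i)$ is omitted if $a=\bot$.
\end{itemize}
Since $1\le s<m$, we always have $I_r\cap O^j_r=\emptyset$.

\paragraph{Pieces and their lengths.}
Each type $p$ has a \emph{first piece} and a \emph{second piece}. We identify the pieces with the integers $1,\dots,2|P|$. Let $B=65k(2|P|)^8$ and
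\[
\len(x)=2\Big(e_xB^9+\sum_{d=0}^{8}x^dB^d\Big),
\]
where $e_x=1$ for first pieces and $e_x=12$ for second pieces. Write $\alpha_p$ and $\omega_p$ for the lengths of the first and second piece of $p$. They are even, and
\[
2B^9<\alpha_p<4B^9,\qquad 24B^9<\omega_p<26B^9 .
\]
In particular, $\alpha_p/\omega_p\le1/6$.

Let $\mu_{r,j}$ be the multiset with $2k$ copies of the second piece of each type in $I_r$ and $3k$ copies of the first piece of each type in $O^j_r$. Its total length $\len(\mu_{r,j})$ is at most $128kB^9$.

\begin{lemma}\label{lem:unique}
The only multiset of pieces with total length $\len(\mu_{r,j})$ is $\mu_{r,j}$.
\end{lemma}
\begin{proof}
Let $\mu$ have this total length. It has at most $64k$ elements, so $\sum_{x\in\mu}x^d<B$ for $0\le d\le8$. These nine sums are therefore the nine lowest digits of $\len(\mu)/2$ in base $B$. It follows that every polynomial of degree at most $8$ has the same sum over $\mu$ as over $\mu_{r,j}$.

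Let $S$ be the set of pieces that occur in $\mu_{r,j}$, so $|S|\le4$. The polynomial $\prod_{y\in S}(x-y)^2$ shows that all elements of $\mu$ lie in $S$. For $z\in S$, the polynomial $\prod_{y\in S\setminus\{z\}}(x-y)$ then shows that $z$ has the same multiplicity in both multisets.\qed
\end{proof}

\paragraph{The blocker.}
Let $\ell=400kB^9+1$. We divide time into \emph{slots} $0,1,\dots$ of $L$ ticks each. The system has one hard task, the \emph{blocker}. It comes in two variants, and each variant fixes $L$ and a probability $\delta$.
\begin{itemize}
\item \emph{Periodic variant.} Here $L=\ell+1$. The period and the deadline are $L$. The computation time is $L$ with probability $1/(16Z)$, and $1$ otherwise. We put $\delta=(16Z)^{-m}$.
\item \emph{Sporadic variant.} Here $L=\ell$. The computation time and the deadline are $mL$. The inter-arrival time is uniform on $\{mL,(m+1)L,\dots,ML\}$, where $M=16(m+Z)$. We put $\delta=1/M$.
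\end{itemize}
A scheduler is safe exactly when it serves the blocker whenever it is pending. Hence each slot is either \emph{blocked}, with no tick left for soft jobs, or \emph{free}, with its last $\ell$ ticks \emph{available} for them. Which slots are free depends only on the random variables of the blocker. Both variants have the following properties.
\begin{description}
\item[(B1)] Given the history up to the end of a free slot, before the next releases, the next $m$ slots are all blocked with probability at least $\delta$.
\item[(B2)] The probability that slots $w,\dots,w+Z$ are all free has long-run average, over $w$, at least $7/8$.
\end{description}
For the periodic variant, both follow from the independence of the slots. For the sporadic variant, suppose that a free slot ends $a$ slots after the last release of the blocker. Then $m<a\le M$, and a release follows at once with probability $1/(M-a+1)\ge\delta$. Also, an inter-arrival time of $a$ slots contains at least $a-m-Z$ values of $w$ as in (B2). The mean of $a$ is at least $M/2$, so the average in (B2) is at least $1-2(m+Z)/M=7/8$.

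The long-run fraction $f$ of free slots is $1-1/(16Z)$ in the periodic variant and $1-2m/(m+M)$ in the sporadic variant. In both variants we set
\[
\varepsilon=\rho=\delta^2 .
\]
Since $\delta\le1/(16Z)$, we have $Z\rho\le1/256$.

\paragraph{The soft tasks.}
All soft tasks are periodic, with deadline equal to the period.
\begin{itemize}
\item Each reaction $r$ has one \emph{reaction task}, of period $L$. Each of its jobs carries an independent outcome $j$ of $r$ and has computation time $\ell-\len(\mu_{r,j})$. The cost is the mean computation time, plus a \emph{bonus} $\varepsilon$ if $r$ is a rule reaction.
\item For each type $p$ and each $\pi\in\Pi$, there are $3ks\pi$ \emph{memory tasks} of type $p$ and \emph{class} $\pi$, with period $s\pi L$. The computation time is $\alpha_p$ with probability $\alpha_p/\omega_p$, and $\alpha_p+\omega_p$ otherwise. The cost is $\omega_p$, which is the mean computation time.
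\end{itemize}
Call this system $\Upsilon_G$. The window of a soft job consists of at most $m$ whole slots. A reaction job lives for one slot, and its computation time lies in $(2\ell/3,\ell]$. So at most one reaction job completes in each slot.

For a memory job of type $p$, executing the first piece means serving it from service $0$ to $\alpha_p$, and executing the second piece means serving it from $\alpha_p$ to $\alpha_p+\omega_p$. A \emph{token} of type $p$ is a pending memory job of that type with service exactly $\alpha_p$. An uncompleted soft job is \emph{at rest} if its service is $0$, or if it is a memory job of some type $p$ with service $\alpha_p$.

\paragraph{Accounting for the reward.}
Fix a safe scheduler and consider the first $K$ slots. Take a soft job, pending or expired, that has not completed by their end. If its computation time is $C$ and its service is $x$, its \emph{loss} is
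\[
\E[C]-\E[C-x\mid C>x].
\]
For a memory job, the loss is $x$ if $x<\alpha_p$, and $x-\alpha_p$ otherwise. For a reaction job, it is $x$ if $x$ is below both computation times, and at least $\ell/3$ otherwise. So the loss is $0$ for a job at rest and at least $1$ for any other uncompleted job.

The \emph{waste} $W_K$ is the sum of all losses plus the number of idle available ticks. Let $Y_K$ be the number of completed jobs of rule reactions, and let $f_K$ be the expected number of free slots. Then $f_K/K\to f$.

\begin{lemma}\label{lem:account}
For every safe scheduler, $\E[R_{KL}]=\ell f_K+\varepsilon\,\E[Y_K]-\E[W_K]$.
\end{lemma}
\begin{proof}
Consider a soft job with computation time $C$. Let $X$ be its service after $K$ slots, and let $U$ be the event that it has not completed. The scheduler learns nothing about $C$ before completion, except that $C$ exceeds the service. So $U\cap\{X=x\}$ is the intersection of $\{C>x\}$ with an event independent of $C$, namely that the job would receive $x$ ticks if $C$ took its largest value. Hence, given $U\cap\{X=x\}$, the mean of $C-X$ is $\E[C]$ minus the loss. Outside $U$ we have $C=X$. Therefore
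\[
\E[X]=\E[C]-\E[(C-X)\mathbf 1_U]=\E[C]\,(1-\Prob(U))+\E[\mathrm{loss}\cdot\mathbf 1_U].
\]
The first term on the right is the expected reward of the job without its bonus. Now sum over all soft jobs, and note that their services and the idle available ticks add up to $\ell$ times the number of free slots.\qed
\end{proof}

\paragraph{Clean slots.}
A free slot is \emph{clean} if none of its available ticks is idle and every soft job served in it is, at its end, completed or at rest. Otherwise it is \emph{dirty}. A free slot \emph{fires} $(r,j)$ if its available ticks are used exactly as follows:
\begin{enumerate}
\item the job of reaction $r$ has outcome $j$ and is run to completion;
\item for each $p\in I_r$, exactly $2k$ tokens of type $p$ that exist at the start of the slot are run to completion;
\item for each $p\in O_r^j$, the first piece of $3k$ unserved memory jobs of type $p$ is executed.
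\end{enumerate}
The $3k$ jobs in the last item form a \emph{batch}. Those that do not complete become tokens.

\begin{lemma}\label{lem:clean}
If all pending soft jobs are at rest at the start of a clean slot, then the slot fires some $(r,j)$.
\end{lemma}
\begin{proof}
The $\ell$ available ticks are divided among whole reaction jobs and whole pieces. Since $\ell$ is odd and pieces have even lengths, some reaction job is completed, and there cannot be two. Let it have reaction $r$ and outcome $j$. The executed pieces have total length $\len(\mu_{r,j})$, so they form $\mu_{r,j}$ by Lemma~\ref{lem:unique}. As $I_r\cap O_r^j=\emptyset$, the second pieces belong to jobs that were already tokens at the start of the slot.\qed
\end{proof}

\paragraph{A scheduler that plays the game.}
A token can be lost in two ways: its job may complete on the first piece, or its window may end too early. Batches protect against the former. The prime periods protect against the latter.

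\begin{lemma}\label{lem:complete}
If $(G,N)$ is long-lived, then $L\cdot\rew(\Upsilon_G)\ge\ell f+2\varepsilon\rho(N+1)$.
\end{lemma}
\begin{proof}
Fix a strategy that completes $Z$ steps with probability at least $7/8$. To fire a reaction, the scheduler runs the reaction job, reads $\mu_{r,j}$ off its computation time, and fills the slot accordingly. It alternates between two modes.
\begin{enumerate}
\item While \emph{waiting}, it fires the seed in every free slot. After outcome $1$, it starts playing.
\item While \emph{playing}, it fires one rule reaction per slot. At step $t$ it uses the rule chosen by the strategy, with clock $\overline t$. It returns to waiting after $Z$ steps. It also returns at once if the slot is blocked, if no rule applies, or if the required tokens are missing.
\end{enumerate}
A batch in slot $w$ is taken from a class whose current window contains slots $w,\dots,w+s$, if there is one, and from any class otherwise. Unserved jobs never run out: class $\pi$ releases $3ks\pi$ jobs of each type every $s\pi$ slots, and a slot uses at most $3k$ of them. All free slots are clean, so $W_K=0$.

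Exactly one of $w+1,\dots,w+s$ is a multiple of $s$. Unless it is a multiple of $\Lambda$, some $s\pi$ does not divide it, and the current window of class $\pi$ contains slots $w,\dots,w+s$. Call $w$ \emph{good} if none of $w+1,\dots,w+Z+s$ is a multiple of $\Lambda$. The other values of $w$ have density at most $(Z+s)/\Lambda\le1/32$.

Let $w$ be good. Consider the event that slots $w,\dots,w+Z$ are free, that the seed job of slot $w$ has outcome $1$, and that the seed jobs of the (at most) $Z$ preceding slots have outcome $0$. The conditions on the seeds are independent of the blocker, and have probability at least $\rho(1-Z\rho)$. On this event, the scheduler is waiting in slot $w$ and then starts playing. A batch of this play is needed at most once, at most $s$ slots after it is made, so it does not expire too early.

The event does not involve memory jobs or jobs of rule reactions. Each job of a batch completes on its first piece independently, with probability at most $1/6$. By Hoeffding's inequality, a batch yields fewer than $2k$ tokens with probability at most $e^{-k/6}\le1/(32Z)$. There are at most $2Z+1$ batches, so some batch fails with probability at most $1/8$. The strategy also fails with probability at most $1/8$. So, given the event, the scheduler earns $Z$ bonuses with probability at least $3/4$.

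Different values of $w$ give different plays. Using (B2), we obtain
\[
\liminf_K\frac{\E[Y_K]}{K}\ \ge\ \Big(\frac78-\frac1{32}\Big)\cdot\rho(1-Z\rho)\cdot\frac34\,Z\ \ge\ \frac{\rho Z}{2}\ =\ 2\rho(N+1).
\]
The claim follows from Lemma~\ref{lem:account}.\qed
\end{proof}

\paragraph{Arbitrary schedulers.}
Now fix any safe scheduler. We say that a \emph{crash} follows a free slot if the next $m$ slots are blocked. Crashes divide the sequence of free slots into \emph{epochs}. No soft job is served in two epochs, so all pending soft jobs are unserved when an epoch starts. By (B1), each free slot is the last of its epoch with conditional probability at least $\delta$. This gives the following bound.
\begin{description}
\item[(B3)] Given the history up to the end of a free slot, the expected number of slots of its epoch from that slot onwards, itself included, is at most $1/\delta$.
\end{description}

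By Lemma~\ref{lem:clean} and induction, every slot of an epoch before its first dirty slot fires a reaction. Such a slot is a \emph{launch} if it fires the seed with outcome $1$. An epoch is \emph{spoilt} at its first slot that is dirty or is a second launch. The earlier slots of the epoch are \emph{regular}, and so are all slots of an epoch that is never spoilt.

\begin{lemma}\label{lem:play}
The rule reactions fired in the regular slots of an epoch come after a launch. With their outcomes, they form a prefix of a play of $G$, in which step $t$ is fired with clock $\overline t$.
\end{lemma}
\begin{proof}
There are no tokens before a launch, and every rule reaction has an input. This gives the first claim. For the second, suppose that it holds for steps $0,\dots,t-1$. The batches made so far in the epoch are:
\begin{itemize}
\item for each $u\le t$, one of type $(q_u,\overline u)$, made at step $u-1$ (at the launch if $u=0$);
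\item for each $u<t$, one of type $(b_u,\overline{u+s})$, made at step $u$.
\end{itemize}
Two batches of the same type are made at least $m$ steps apart, and so at least $m$ slots apart. The earlier one has then expired when the later one is made. So, at any time, all tokens of a type belong to the most recent batch of that type.

Consequently, each step $u<t$ took $2k$ tokens from the batch $(q_u,\overline u)$ listed above. If $u\ge s$, it also took $2k$ tokens from the batch $(b_{u-s},\overline u)$ made at step $u-s$, which was the most recent of its type because $s<m$. Each of these batches has at most $k$ tokens left. The only types that can have $2k$ tokens are therefore $(q_t,\overline t)$ and the types $(b_u,\overline{u+s})$ with $\max(0,t-s)\le u<t$.

So the next rule reaction fired in a regular slot has control state $q_t$ and clock $\overline t$. If $t<s$, it reads $\bot$. Otherwise it reads some $b_u$ with $t-s\le u<t$ and $\overline{u+s}=\overline t$. As $s<m$, this forces $u=t-s$. In both cases its rule applies at step $t$.\qed
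\end{proof}

Once an epoch is spoilt, the scheduler may hold tokens that represent no play, and it may collect bonuses freely. The next proof shows that these bonuses do not make up for the waste.

\begin{lemma}\label{lem:sound}
If $(G,N)$ is short-lived, then $L\cdot\rew(\Upsilon_G)\le\ell f+\varepsilon\rho(N+1)$.
\end{lemma}
\begin{proof}
We bound $\E[Y_K]$ for an arbitrary safe scheduler.

\emph{Regular slots.} A launch needs a seed job with outcome $1$, so the first $K$ slots contain at most $\rho K$ launches in expectation. For a finite play $\gamma$ of $G$, let $V(\gamma)$ be the supremum, over strategies, of the expected number of further steps. It is at most $N$ for the empty play. It is finite for every $\gamma$, since some strategy reaches $\gamma$ with positive probability. If a rule extends $\gamma$ to $\gamma^0$ or $\gamma^1$ according to the coin, then
\begin{equation}\label{eq:bellman}
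V(\gamma)\ge1+\tfrac12V(\gamma^0)+\tfrac12V(\gamma^1).
\end{equation}

After a regular launch, let $\gamma$ be the current play given by Lemma~\ref{lem:play}. Let $\Phi$ be the length of $\gamma$, plus $V(\gamma)$ as long as the epoch is neither spoilt nor over. Consider the next slot of the epoch, and the first reaction job served in it. If the slot turns out to be regular, it fires the reaction of this job. So $\Phi$ can increase only if this job belongs to a rule that applies after $\gamma$. In that case, its outcome $j$ is a fair coin, independent of everything observed before the job is first served. Whether or not the slot turns out to be regular, $\Phi$ changes by at most $1+V(\gamma^j)-V(\gamma)$.

By~\eqref{eq:bellman}, $\Phi$ is a non-negative supermartingale, and it starts at a value of at most $N$. So the regular slots contribute at most $N\rho K$ to $\E[Y_K]$.

\emph{Other slots.} Among the epochs spoilt within the first $K$ slots, let $X_1$ count those spoilt by a dirty slot and $X_2$ those spoilt by a second launch. A slot contributes at most $1$ to $Y_K$. By (B3), the slots that are not regular contribute at most $\E[X_1+X_2]/\delta$ to $\E[Y_K]$.

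A dirty slot has an idle available tick, or it serves a soft job that ends the slot uncompleted and not at rest. By (B1), a crash follows with conditional probability at least $\delta$. Such a job is then never served again, and its loss is at least $1$. Different epochs involve different ticks and jobs, so $\delta\,\E[X_1]\le\E[W_K]$.

After a regular launch, the epoch has at most $1/\delta$ further slots in expectation. The seed job of a later slot has outcome $1$ with probability $\rho$, independently of the earlier history and of the blocker. So $\E[X_2]\le\rho K\cdot\rho/\delta$.

Adding the contributions and using $\varepsilon=\rho=\delta^2$, we get
\[
\E[Y_K]\ \le\ N\rho K+\frac{\E[W_K]}{\delta^2}+\frac{\rho^2K}{\delta^2}\ =\ (N+1)\rho K+\frac{\E[W_K]}{\varepsilon}.
\]
By Lemma~\ref{lem:account}, $\E[R_{KL}]\le\ell f_K+\varepsilon\rho(N+1)K$.\qed
\end{proof}

\paragraph{Removing the hard task.}
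The blocker can be replaced by an expensive soft task.

\begin{lemma}\label{lem:soft}
Let $\Upsilon$ have a single hard task $\langle\C,D,\A\rangle$, with $\eta=\C(D)>0$. Let $\Upsilon'$ be obtained by making this task soft, with cost $D\cmax/\eta$, where $\cmax$ refers to $\Upsilon$. Then $\val(\Upsilon')=\val(\Upsilon)$.
\end{lemma}
\begin{proof}
A safe scheduler for $\Upsilon$ has the same cost in $\Upsilon'$. Conversely, let $\sigma'$ be a scheduler for $\Upsilon'$. We define a safe randomised scheduler $\sigma$ for $\Upsilon$. It serves the hard job whenever one is pending, and otherwise copies a simulation of $\sigma'$, idling if the requested job is not available.

Suppose that $\sigma'$ serves another job while $\sigma$ must serve the hard one. Then $\sigma$ \emph{writes off} that job: it never serves it again, and redraws its computation time in the simulation, conditionally on its exceeding the service before that tick. All other jobs have the same computation times in both runs. A hard job has always received at least as much service under $\sigma$ as under $\sigma'$. So $\sigma$ has the information needed to maintain the simulation, which is distributed as a run of $\sigma'$. A job missed by $\sigma$ is either missed by $\sigma'$ or written off.

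Call a hard job \emph{neglected} if, in some tick, $\sigma$ serves it and $\sigma'$ does not. A neglected job causes at most $D$ write-offs, of total cost at most $D\cmax$. The first such tick is the first in which $\sigma'$ leaves this job pending and unserved. Given the simulated history at that tick, the job needs $D$ ticks with probability at least $\eta$, and $\sigma'$ then misses its deadline. So the expected cost of the write-offs is at most the expected cost that $\sigma'$ pays for this task, up to a constant for the jobs pending at the horizon. Hence $\val(\Upsilon)\le\val(\Upsilon')$.\qed
\end{proof}

\paragraph{The lower bounds.}
Let $\Upsilon'_G$ be obtained from $\Upsilon_G$ by Lemma~\ref{lem:soft}, and put
\[
\beta=\frac{\varepsilon\rho(N+1)}{L},\qquad\lambda=\kappa(\Upsilon_G)-\frac{\ell f}{L}-2\beta .
\]
By~\eqref{eq:val} and Lemmas~\ref{lem:complete}, \ref{lem:sound} and~\ref{lem:soft}, in both variants,
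\begin{equation}\label{eq:gap}
\begin{aligned}
(G,N)\text{ long-lived}&\ \Longrightarrow\ \val(\Upsilon'_G)\le\lambda,\\
(G,N)\text{ short-lived}&\ \Longrightarrow\ \val(\Upsilon'_G)\ge\lambda+\beta .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:exp}
The optimal scheduling problem is EXPTIME-complete, and so is the near-optimal problem with $\beta$ in binary. Hardness holds even if all times are written in unary and every task is soft and periodic, has its deadline equal to its period, and has at most two computation times.
\end{theorem}
\begin{proof}
Membership follows by solving the MDP explicitly~\cite{ggr18}. For hardness, combine Lemma~\ref{lem:game} with~\eqref{eq:gap} for the periodic variant. The numbers $k$, $m$, $|P|$, $B$ and $L$ are polynomial in the size of $G$ and in $\log N$. Hence so are the number of tasks and all times. The rational $\delta$ has $O(m\log Z)$ bits. So the probabilities, the costs, $\lambda$ and $\beta$ can be computed in binary in polynomial time.\qed
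\end{proof}

By the time hierarchy theorem, there is thus a constant $c>0$ such that no algorithm solves the instances of length $z$ in time $O(2^{z^c})$, even with times in unary. Two computation times are needed, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$. Indeed, periodic tasks with one computation time each give a deterministic MDP, in which a reachable cycle of mean cost at most $\lambda$ can be guessed in polynomial space.

The gap in Theorem~\ref{thm:exp} is exponentially small. The sporadic variant gives an inverse-polynomial gap.

\begin{theorem}\label{thm:pspace-hard}
The near-optimal scheduling problem is PSPACE-hard on unary instances. This holds even if all tasks are soft and have at most two computation times, and all tasks but one are periodic.
\end{theorem}
\begin{proof}
Combine the PSPACE case of Lemma~\ref{lem:game} with~\eqref{eq:gap} for the sporadic variant. Now $N$ is polynomial, and hence so is $M=1/\delta$. All times are polynomially bounded, as are the numerators and denominators of the probabilities, the costs and $\beta$.\qed
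\end{proof}

\section{Planning with a Bounded Horizon}

We return to arbitrary systems of hard and soft tasks. We show that a short horizon suffices for near-optimality, which gives an upper bound matching Theorem~\ref{thm:pspace-hard}. We then use the same fact to rule out small schedulers.

\paragraph{Catching up safely.}
For a safe state $v$, let $V_h(v)$ be the largest expected reward in $h$ ticks among the schedulers that are safe forever from $v$. The next lemma says that past decisions have a bounded effect on this value.

\begin{lemma}\label{lem:catch}
If $v$ and $v'$ are safe states with the same ages, then $|V_h(v)-V_h(v')|\le2\Dmax\cmax$ for all $h$.
\end{lemma}
\begin{proof}
Let $\sigma'$ be safe from $v'$. We define a scheduler $\sigma$ from $v$, and compare the two on the same future releases. Call a job \emph{old} if it is pending in $v$ or $v'$, and \emph{new} otherwise. New hard jobs have the same computation times in both runs.

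The scheduler $\sigma$ runs EDF on the hard jobs until the first time $\theta\le\infty$ at which none is pending. Call a job \emph{late} if it is released after $\theta$. At time $\theta$, the scheduler knows the computation times of all new hard jobs released so far. It draws its own computation times for the jobs of $v'$, conditionally on their services, and for the new soft jobs that are not late. It can then reconstruct a run of $\sigma'$ up to time $\theta$ and continue it. From then on, it serves a late job exactly when $\sigma'$ does, and idles otherwise. The time $\theta$ does not depend on the computation times of soft jobs, so the simulated run has the correct distribution. The scheduler $\sigma$ is safe, and it completes late jobs at the same times as $\sigma'$.

It remains to count the other soft jobs that $\sigma'$ completes in the first $h$ ticks. Put $t=\min(\theta,h)$. All of these jobs are completed in the first $t+\Dmax$ ticks. EDF was busy during the first $t$ ticks, and it spent at most $\Dmax$ of them on old jobs. So the new hard jobs released before time $t$ need at least $t-\Dmax$ ticks. Being safe, $\sigma'$ performs this work in the first $t+\Dmax$ ticks. This leaves it at most $2\Dmax$ of these ticks for soft jobs, and a tick completes at most one job. So $\sigma$ earns at most $2\Dmax\cmax$ less than $\sigma'$. The claim follows by symmetry.\qed
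\end{proof}

\paragraph{Planning in blocks.}
Let $\sigma_h$ be the scheduler that, at each time $t$, takes a safe action that is optimal for the next $h-(t\bmod h)$ ticks. It earns $V_h(v)$ in expectation in a block of $h$ ticks that starts in state $v$.

Let $\xi(t)$ be the vector of ages at time $t$, which does not depend on the scheduler. For a reachable vector $\xi$, write $V_h(\xi)$ for the value of the state with ages $\xi$ and no pending jobs. This state is safe, because removing jobs preserves feasibility.

Let $d_i=\gcd\supp(\A_i)$ and $d=\prod_id_i$. By the renewal theorem for lattice distributions~\cite{feller68} and the independence of the tasks, the time average of the distributions of $\xi(t)$ converges to
\begin{equation}\label{eq:nu}
\nu(\xi)=\frac1d\sum_{t=0}^{d-1}\ \prod_{i=1}^n\frac{d_i\,\Prob(\A_i>\xi_i)}{\E[\A_i]}\,\mathbf 1[\xi_i\equiv t\!\!\pmod{d_i}].
\end{equation}

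\begin{theorem}\label{thm:horizon}
For every task system $\Upsilon$ and every $h\ge1$, the scheduler $\sigma_h$ is safe and $(2\Dmax\cmax/h)$-optimal. Moreover,
\begin{equation}\label{eq:approx}
\Big|\,\rew(\Upsilon)-\frac1h\sum_\xi\nu(\xi)V_h(\xi)\Big|\ \le\ \frac{2\Dmax\cmax}{h}.
\end{equation}
The actions of $\sigma_h$ and the sum in~\eqref{eq:approx} can be computed in space polynomial in $h$ and the binary size of $\Upsilon$.
\end{theorem}
\begin{proof}
Run $\sigma_h$ and an optimal scheduler on the same releases. At the start of each block, their states are safe and have the same ages. By Lemma~\ref{lem:catch}, the optimal scheduler earns at most $2\Dmax\cmax$ more than $\sigma_h$ in that block, in expectation. This proves the first claim.

Next, fix an offset $o<h$ and consider the blocks that start at the times $t\equiv o\pmod h$. By Lemma~\ref{lem:catch}, every safe scheduler earns at most $\E[V_h(\xi(t))]+2\Dmax\cmax$ in expectation in the block that starts at $t$. A scheduler that plans optimally for these blocks earns at least $\E[V_h(\xi(t))]-2\Dmax\cmax$. Sum over the blocks within the first $T$ ticks, average over $o$, divide by $T$, and let $T\to\infty$. This gives~\eqref{eq:approx}.

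A state is unsafe exactly when EDF on the hard jobs can reach a hard miss from it. This is reachability in a succinct graph, so safe states and safe actions can be recognised in polynomial space. We can then evaluate $V_h$ by a depth-first recursion of depth $h$. All transition probabilities and costs have a common denominator of polynomial bit length, so the same holds for the values of $V_h$ and for the terms of~\eqref{eq:nu}. The exponentially long sums can thus be accumulated term by term.\qed
\end{proof}

\begin{theorem}\label{thm:pspace}
The near-optimal scheduling problem is PSPACE-complete on unary instances.
\end{theorem}
\begin{proof}
For $h=1+\lceil4\Dmax\cmax/\beta\rceil$, equations~\eqref{eq:val} and~\eqref{eq:approx} give $\val(\Upsilon)$ with an error below $\beta/2$, in polynomial space. Hardness is Theorem~\ref{thm:pspace-hard}.\qed
\end{proof}

\paragraph{Small schedulers.}
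A value can be hard to compute even though a simple scheduler attains it. We now exclude this possibility. A \emph{circuit scheduler} is a Boolean circuit that, in every tick, maps the current state, a memory string and fresh random bits to an action and a new memory string. Recall that AM is the class of languages with constant-round public-coin interactive proofs~\cite{bm88}. If $\mathrm{PSPACE}=\mathrm{AM}$, then the polynomial hierarchy collapses to its second level.

\begin{theorem}\label{thm:circuits}
Suppose that, for all unary $\Upsilon$ and $\beta$ such that $\Upsilon$ has no hard tasks, there exists a $\beta$-optimal circuit scheduler of size polynomial in the size of $(\Upsilon,\beta)$. Then $\mathrm{PSPACE}=\mathrm{AM}$.
\end{theorem}
\begin{proof}
We give a protocol for the instances $(\Upsilon,\lambda,\beta)$ of Theorem~\ref{thm:pspace-hard}. With $y=\kappa(\Upsilon)-\lambda$, the verifier must accept if $\rew(\Upsilon)\ge y$ and reject if $\rew(\Upsilon)\le y-\beta$. All states are safe. Let $h=\lceil16\Dmax\cmax/\beta\rceil$.

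The verifier draws polynomially many independent vectors $\xi$ from $\nu$. By~\eqref{eq:nu}, it can do so in polynomial time with negligible error, by first drawing $t$ and then the coordinates independently. For each vector, the prover returns a circuit, a memory string and a state with these ages. The verifier simulates $h$ ticks from each answer, treating illegal actions as idling. It accepts if the average reward per tick is at least $y-\beta/2$.

Suppose that $\rew(\Upsilon)\le y-\beta$. By Lemma~\ref{lem:catch}, every answer for $\xi$ has expected reward at most $V_h(\xi)+2\Dmax\cmax$. By~\eqref{eq:approx}, the mean of this bound under $\nu$ is at most $h\cdot\rew(\Upsilon)+4\Dmax\cmax\le h(y-3\beta/4)$.

Suppose that $\rew(\Upsilon)\ge y$, and fix a small $(\beta/4)$-optimal circuit. Let $U(\xi)$ be its largest expected reward in $h$ ticks, over all memory strings and all states with ages $\xi$. In its run from the initial state, the circuit earns at most $\E[U(\xi(t))]$ in expectation in ticks $t,\dots,t+h-1$. Averaging over $t$ gives $\sum_\xi\nu(\xi)U(\xi)\ge h(y-\beta/4)$. The prover answers with this circuit, and with a memory string and a state that attain $U(\xi)$.

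Rewards per tick lie in $[0,\cmax]$. Apply Hoeffding's inequality first to the vectors and then, conditionally on the answers, to the simulations. With $O(1+\cmax^2/\beta^2)$ vectors, the verifier errs with probability at most $1/3$ in both cases. So $\mathrm{PSPACE}\subseteq\mathrm{AM}$, and the reverse inclusion is standard.\qed
\end{proof}

\paragraph{Conclusions.}
For systems of soft tasks, a model can be learnt in polynomially many ticks~\cite{bcgpr21}. Yet computing its optimal cost is EXPTIME-complete, approximating that cost is PSPACE-complete, and its near-optimal schedulers cannot in general be small unless $\mathrm{PSPACE}=\mathrm{AM}$. Theorem~\ref{thm:horizon} supports the use of a bounded horizon, although it concerns planning in blocks and not the sliding horizon of~\cite{bcgpr21}. The hard part is the search within the horizon.

Our instances are heavily overloaded, and their gaps are small compared with $\cmax$. We leave open the complexity when $\beta/\cmax$ is a fixed constant, and whether Theorem~\ref{thm:exp} still holds when probabilities and costs are also written in unary.

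\begin{thebibliography}{99}

\bibitem{bm88} Babai, L., Moran, S.: Arthur--Merlin games: a randomized proof system, and a hierarchy of complexity classes. J. Comput. Syst. Sci. 36(2) (1988)

\bibitem{bcgpr21} Busatto-Gaston, D., Chakraborty, D., Guha, S., P\'erez, G.A., Raskin, J.-F.: Safe learning for near-optimal scheduling. In: QEST (2021). arXiv:2005.09253

\bibitem{dgv08} Dean, B.C., Goemans, M.X., Vondr\'ak, J.: Approximating the stochastic knapsack problem: the benefit of adaptivity. Math. Oper. Res. 33(4) (2008)

\bibitem{dertouzos74} Dertouzos, M.L.: Control robotics: the procedural control of physical processes. In: IFIP Congress (1974)

\bibitem{ey15} Ekberg, P., Yi, W.: Uniprocessor feasibility of sporadic tasks with constrained deadlines is strongly coNP-complete. In: ECRTS (2015)

\bibitem{feller68} Feller, W.: An Introduction to Probability Theory and Its Applications, vol.~I, 3rd edn., chap.~XIII. Wiley (1968)

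\bibitem{fl93} Fortnow, L., Lund, C.: Interactive proof systems and alternating time-space complexity. Theor. Comput. Sci. 113(1) (1993)

\bibitem{pinwheel} Fotakis, D., Kanellopoulos, S., Mitropoulos, G., Pagourtzis, A., Papadimitriou, C., Pergaminelis, C., Tolias, T.: Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869 (2026)

\bibitem{gale63} Gale, D.: Neighborly and cyclic polytopes. In: Proc. Sympos. Pure Math., vol.~7 (1963)

\bibitem{gj79} Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)

\bibitem{ggr18} Geeraerts, G., Guha, S., Raskin, J.-F.: Safe and optimal scheduling for hard and soft tasks. In: FSTTCS. LIPIcs, vol.~122, article~36 (2018)

\bibitem{hwang26} Hwang, J.: A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481 (2026)

\bibitem{kmn02} Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Mach. Learn. 49 (2002)

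\bibitem{mpuz26} Moseley, B., Pruhs, K., Uetz, M., Zhou, R.: Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425 (2026)

\bibitem{pap85} Papadimitriou, C.H.: Games against nature. J. Comput. Syst. Sci. 31(2) (1985)

\bibitem{pt99} Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of optimal queuing network control. Math. Oper. Res. 24(2) (1999)

\bibitem{puterman94} Puterman, M.L.: Markov Decision Processes. Wiley (1994)

\bibitem{shamir92} Shamir, A.: IP = PSPACE. J. ACM 39(4) (1992)

\bibitem{weber92} Weber, R.: On the Gittins index for multiarmed bandits. Ann. Appl. Probab. 2(4) (1992)

\end{thebibliography}

\end{document}
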